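# ON THE EULER–LAGRANGE INCLUSION FOR A FRACTIONAL ENERGY WITH A LOWER SEMICONTINUOUS POTENTIAL

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study local minimizers of the fractional Dirichlet energy of order $s\in(0,1)$ plus $\int V(u)$, where $V:\mathbb R^m\to\mathbb R\cup\{\infty\}$ is only lower semicontinuous. With one independent variable, the Euler–Lagrange inclusion holds for all $m$ and all $V$ if and only if $s\le 1/4$. With $d$ variables it holds when $s\le c_0/\log(d+1)$, for an absolute constant $c_0>0$, and when $m=1$ and $s<1/2$. For every $d$ and every $s>1/4$ it fails for some $m$ and $V$.

**0. Introduction.** Giner [9] proved that, under a lower growth condition, the Clarke subgradients of an integral functional on $L_p$ are selections of the subdifferential of the integrand. No Lipschitz or convexity hypothesis is needed. Exact formulas on Lebesgue spaces were later obtained in [10, 11, 8]. A main purpose of such rules is to derive necessary conditions for variational problems. Consider

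$$J(u)=\frac14\iint|u(x)-u(y)|^2K(x-y)\,dx\,dy+\int_\Omega V(u(x))\,dx,$$

and put $Au(x)=\int(u(x)-u(y))K(x-y)\,dy$. If the even kernel $K$ is integrable, the first term is smooth on $L_2$, and Giner's theorem shows that minimizers satisfy

$$-Au(x)\in\partial^\uparrow V(u(x))\quad\text{a.e. in }\Omega. \tag{0.1}$$

When $A$ has positive order this argument breaks down, because neither term of $J$ need be directionally Lipschitz on $L_2$. The results we know of for operators of positive order put some structure on $V$. It is locally Lipschitz [3, 5], or satisfies an epi-Lipschitz condition [12], or is convex, or is the indicator of a smooth manifold [15].

We ask up to which order (0.1) remains true for *every* lower semicontinuous $V$. We take $K(z)=|z|^{-d-2s}$, so that $A$ is a multiple of $(-\Delta)^s$. For $d=1$ the answer is

$$s\le 1/4 .$$

In this range the integral $Au(x)$ converges absolutely almost everywhere, and (0.1) holds even with the Fréchet subdifferential. This covers, for instance, minimizing maps into an arbitrary closed subset of $\mathbb R^m$. For each $s>1/4$ we construct a potential, with $m$ depending on $s$, for which even the weak form of (0.1) is false.

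The counterexample exists in every dimension $d$. The positive result holds in dimension $d$ when $s\le c_0/\log(d+1)$, and for scalar problems when $s<1/2$. We do not settle the range $c_0/\log(d+1)<s\le1/4$ when $d,m\ge2$.

The main tool is a monotonicity formula whose constants do not depend on $V$ or $m$. It comes from replacing $u$ on a ball by its value at the centre. For $d=1$ and $s<1/2$ it gives, locally,

$$\int|u(x+t)-u(x)|^2dx\le C|t|$$

for every local minimizer. The closest earlier estimates are the BV bounds of Cinti, Serra and Valdinoci [4] and of Cabré, Cinti and Serra [2]. They use the order of $\mathbb R$, and we borrow their argument when $m=1$. For local autonomous problems in one variable, regularity with discontinuous integrands is obtained by reparametrization in [6].

The counterexample combines the finite dimensional quasi-helices of Kahane [13] and Assouad [1] with spirals of Nash's type [16]. It was suggested by the threshold found by De Lellis and Inauen [7] for isometric embeddings.

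**1. Preliminaries.** Let $V:\mathbb R^m\to\mathbb R\cup\{\infty\}$ be lower semicontinuous and finite at $e$. The Clarke–Rockafellar derivative satisfies $V^\uparrow(e;h)\le r$ if and only if the following holds. Whenever $t_k\downarrow0$ and $(e_k,\alpha_k)\to(e,V(e))$ in $\operatorname{epi}V$, there are $(h_k,r_k)\to(h,r)$ with $(e_k,\alpha_k)+t_k(h_k,r_k)\in\operatorname{epi}V$. The Clarke and Fréchet subdifferentials are

$$\partial^\uparrow V(e)=\{e^*:e^*\cdot h\le V^\uparrow(e;h)\text{ for all }h\},$$

$$\partial^FV(e)=\{e^*:V(e+h)\ge V(e)+e^*\cdot h-o(|h|)\}.$$

Taking constant sequences $(e_k,\alpha_k)$ shows that $\partial^FV(e)\subset\partial^\uparrow V(e)$.

From now on $0<s<1$, $K(z)=|z|^{-d-2s}$, and $\Omega\subset\mathbb R^d$ is open. We write $\Delta_zu(x)=u(x+z)-u(x)$ and

$$\mathcal E(u,w)=\frac12\iint\Delta_zu\cdot\Delta_zw\;K(z)\,dx\,dz,\qquad E(w)=\frac12\mathcal E(w,w).$$

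The space $H^s$ consists of the $w\in L_2(\mathbb R^d,\mathbb R^m)$ with $E(w)<\infty$. For $s<1/2$ it is stable under multiplication by the characteristic function of a ball [14]. For $0<\sigma<1$, an integrable $u$ belongs to $W^{\sigma,1}(B)$ if $\iint_{B\times B}|u(x)-u(y)|\,|x-y|^{-d-\sigma}<\infty$.

DEFINITION. Let $u:\mathbb R^d\to\mathbb R^m$ satisfy $u\in H^s_{\rm loc}(\Omega)$, $V(u)\in L_{1,\rm loc}(\Omega)$ and $\int|u|(1+|x|)^{-d-2s}dx<\infty$. We call $u$ a *local minimizer* if

$$J_u(w):=\mathcal E(u,w)+E(w)+\int_\Omega\big(V(u+w)-V(u)\big)\,dx\ge0$$

for every $w\in H^s$ with compact support in $\Omega$ for which the last integrand is integrable.

The number $J_u(w)$ is $J(u+w)-J(u)$, with the difference taken under the integral signs.

A local minimizer is *normalized* if $\overline B_4\subset\Omega$ and

$$\|u\|_{L_2(B_4)}+\int_{|y|>4}|u(y)|\,|y|^{-d-1-2s}dy\le1. \tag{1.1}$$

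If $u$ is a local minimizer, so is $y\mapsto(u(x+ry)-e)/\lambda$, for another potential. Hence $u$ can be normalized near any point of $\Omega$. Unless stated otherwise, constants $C$ depend only on $d$ and $s$.

Fix a smooth $\chi$ with $1_{B_{3/2}}\le\chi\le 1_{B_2}$. For $x\in B_1$ put

$$F(x)=-\int(1-\chi(y))u(y)K(x-y)\,dy,\qquad P=V(u)+F\cdot u.$$

Let $\tilde u=\chi u$. For $w$ supported in $B_1$ we have

$$J_u(w)=E(\tilde u+w)-E(\tilde u)+\int\big(V(u+w)-V(u)+F\cdot w\big)\,dx. \tag{1.2}$$

LEMMA 1.1. *Let $s<1/2$ and let $u$ be normalized. There is a number $\bar P$ such that*

$$E(\tilde u)+\sup_{B_1}|\nabla F|+\int_{B_1}|P-\bar P|\le C.$$

PROOF. By averaging, choose $R\in(2,3)$ with $\int_{B_4\setminus B_R}|u(y)|^2(|y|-R)^{-2s}dy\le C$. Let $F_0=-\int_{|y|>4}uK$ and $P_0=V(u)+F_0\cdot u$. Let $\bar P$ be the mean of $P_0$ on $B_R$.

For a.e. $X\in B_R$ we test with $w=1_{B_R}(u(X)-u)$. The pairs in $B_R\times(B_4\setminus B_R)$ contribute at most $C(1+|u(X)|^2)$ to $J_u(w)$. For $x\in B_R$ and $|y|>4$ we have $|K(x-y)-K(y)|\le C|y|^{-d-1-2s}$. So these pairs contribute at most $\int F_0\cdot w+C(1+|u(X)|^2)$. Thus

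$$\frac14\iint_{B_R\times B_R}|u(x)-u(y)|^2K(x-y)+|B_R|\,(\bar P-P_0(X))\le C(1+|u(X)|^2).$$

Averaging in $X$ bounds the double integral, and hence $E(\tilde u)$. The same inequality gives

$$\int_{B_R}|P_0-\bar P|=2\int_{B_R}(\bar P-P_0)_+\le C.$$

Finally, (1.1) gives $|F-F_0|+|\nabla F|\le C$ on $B_1$. ∎

**2. Regularity of minimizers.** In this section $s<1/2$ and $B=B_1$. Let $\psi(x)=0$ for $x\in B$ and $\psi(x)=x$ otherwise. Define

$$\kappa(z)=2\,(K*1_B)(z)\,1_{\{|z|>1\}}-\big(2|B|-|B\cap(B+z)|\big)K(z).$$

This function is radial and integrable outside $B$. Since $K$ is subharmonic away from $0$,

$$|B|K\le-\kappa\le2|B|K\ \text{ for }|z|<1,\qquad\kappa\ge0\ \text{ for }|z|>1. \tag{2.1}$$

For $2s<\beta\le1$ set $M(\beta)=\int|z|^\beta\kappa(z)\,dz$.

LEMMA 2.1. *If $d=1$, then $M(1)=0$. There is an absolute constant $c_0\in(0,1/20)$ such that, for every $d$, $M(5s)\le0$ whenever $s\le c_0/\log(d+1)$.*

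PROOF. For $g(z)=\min(|z|^\beta,T)$, a change of variables gives

$$\int g\kappa=\iint\big[g(\psi(x)-\psi(y))-g(x-y)\big]K(x-y)\,dx\,dy.$$

Let $T\to\infty$, using monotone convergence on the left and dominated convergence on the right. We obtain

$$M(\beta)=\iint\big(|\psi(x)-\psi(y)|^\beta-|x-y|^\beta\big)K(x-y)\,dx\,dy. \tag{2.2}$$

Let $d=\beta=1$. Since $\psi$ is nondecreasing, for $y=x+t$ with $t>0$ the bracket equals $\Delta_t(\psi-\mathrm{id})(x)$. Its integral in $x$ is zero.

Now let $\beta=5s$ and $s\log(d+1)\le1/20$. Choose $X\in B$ and $\omega\in S^{d-1}$ uniformly and independently. Let $R$ be the distance from $X$ to $\partial B$ in the direction $\omega$. By (2.2), $M(\beta)$ is a positive multiple of

$$\mathbb E\Big[2\int_R^\infty\big(|X+r\omega|^\beta-r^\beta\big)r^{-1-2s}dr-\frac{R^{3s}}{3s}\Big].$$

The volume of the unit ball of $\mathbb R^{d-1}$ is at most $\sqrt d\,|B|$, so $\mathbb P(R<r)\le r\sqrt d$. Also

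$$|X+r\omega|^\beta-r^\beta\le\beta(1+r)^\beta\log(1+1/r).$$

With absolute constants, the first term therefore has expectation at most

$$Cs\,\mathbb E\big[(1+R^{-2s})(1+\log_+(1/R))^2\big]\le Cs\log^2(d+1).$$

On the other hand $\mathbb E R^{3s}\ge\frac12(2\sqrt d)^{-3s}\ge c$. So $M(5s)\le0$ if $c_0$ is small. ∎

Let $u$ be normalized. For a.e. $X\in B_{1/2}$ and for $\delta\le1/4$ put

$$w_{X,\delta}=1_{B_\delta(X)}\,(u(X)-u),\qquad D(X,\delta)=J_u(w_{X,\delta})\ge0.$$

PROPOSITION 2.2. *Let $2s<\beta\le1$ and $M(\beta)\le0$. Every normalized local minimizer satisfies, with $C=C(d,s,\beta)$,*

$$\int_{|z|<\delta}\|\Delta_zu\|^2_{L_2(B_{1/4})}K(z)\,dz\le C\delta^{\beta-2s}\qquad(\delta\le1/4), \tag{2.3}$$

$$\|\Delta_zu\|^2_{L_2(B_{1/8})}\le C|z|^\beta\qquad(|z|\le1), \tag{2.4}$$

$$\int_0^{1/4}\delta^{2s-d-\beta-1}\int_{B_{1/4}}D(X,\delta)\,dX\,d\delta\le C. \tag{2.5}$$

PROOF. Fix a Lipschitz $\zeta$ with $1_{B_{1/4}}\le\zeta\le1_{B_{1/2}}$, and let $G(z)=\int\zeta\,|\Delta_z\tilde u|^2dx$. We claim that

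$$4\int\zeta(X)D(X,\delta)\,dX=\delta^{d-2s}\int G(\delta z)\kappa(z)\,dz+O(\delta^{d+1}). \tag{2.6}$$

Write $S=B_\delta(X)$. For $w=w_{X,\delta}$, the last integral in (1.2) is

$$\int_S\big[P(X)-P(x)+(F(x)-F(X))\cdot u(X)\big]dx.$$

Integrate against $\zeta(X)\,dX$. The terms in $P$ give $\int(P(x)-\bar P)\int_{B_\delta(x)}(\zeta(x)-\zeta(X))\,dX\,dx$. By Lemma 1.1, this and the term in $F$ are $O(\delta^{d+1})$.

Next, $4E(\tilde u+w)-4E(\tilde u)$ equals

$$2\int_S\int_{S^c}|\tilde u(X)-\tilde u(y)|^2K(x-y)\,dy\,dx-\int_S\int(2-1_S(y))\,|\tilde u(x)-\tilde u(y)|^2K(x-y)\,dy\,dx.$$

After integration against $\zeta(X)\,dX$, the first term gives exactly the contribution of the first term of $\kappa$ to (2.6). In the second term we replace $\zeta(X)$ by $\zeta(x)$, with an error of at most $C\delta^{d+1}E(\tilde u)$. Integration in $X$ then gives the contribution of the second term of $\kappa$. This proves (2.6).

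Let $\Theta(r)=-\int_{|z|<r}|z|^\beta\kappa\,dz$. By (2.1), $\Theta(r)$ is comparable to $r^{\beta-2s}$ on $(0,1]$, and on $[1,\infty)$ it decreases to $-M(\beta)$. Thus $0\le\Theta(r)\le Cr^{\beta-2s}$ for all $r$. Let $\bar G(t)$ be the mean of $G$ on $\{|z|=t\}$, and put

$$N(\delta)=\int_0^\infty\bar G(t)\,\Theta(t/\delta)\,t^{-\beta-1}dt.$$

Then $N(1/4)\le CE(\tilde u)\le C$. Fubini's theorem gives

$$N(1/4)-N(\delta_1)=\int_{\delta_1}^{1/4}\delta^{-\beta-1}\int G(\delta z)\kappa(z)\,dz\,d\delta.$$

We insert (2.6). Since $\int_0^1\delta^{2s-\beta}d\delta<\infty$, we obtain

$$N(\delta_1)+4\int_{\delta_1}^{1/4}\delta^{2s-d-\beta-1}\int\zeta D\,dX\,d\delta\le C.$$

Both terms are nonnegative, and $N(\delta)\ge c\,\delta^{2s-\beta}\int_{|z|<\delta}GK$. This proves (2.3) and (2.5).

For $|z|\le1/16$, average the inequality

$$|\Delta_zu(x)|^2\le2|\Delta_yu(x)|^2+2|\Delta_{y-z}u(x+z)|^2$$

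over $|y|<|z|$ and use (2.3). This gives (2.4). For larger $|z|$, (2.4) follows from (1.1). ∎

For $d=1$ we get $u\in W^{\sigma,1}_{\rm loc}$ for all $\sigma<1/2$. The critical order requires slightly more, and here the finite dimension of the target is used.

PROPOSITION 2.3. *If $d=1$, every local minimizer belongs to $W^{\sigma,1}_{\rm loc}(\Omega)$ for some $\sigma=\sigma(s,m)\in(1/2,1)$.*

PROOF. Constants may now depend on $m$. We use Proposition 2.2 with $\beta=1$. Let $\operatorname{osc}(x,r)$ be the root mean square deviation of $u$ from its mean on $B_r(x)$.

*Step 1. For each $\varepsilon>0$ there is $k\ge4$ such that every normalized $u$ satisfies*

$$\frac1k\sum_{i=1}^k2^{i/2}\int_{B_{1/64}}\operatorname{osc}(x,2^{-i})\,dx\le\varepsilon. \tag{2.7}$$

Let $n\ge4$ and $n^2\delta\le1/40$. Let $v_\delta(X)$ and $q_\delta(X)$ be the means of $w_{X,\delta}$ and $|w_{X,\delta}|$ on $B_\delta(X)$. By (2.4), $\int_{B_{1/8}}q_\delta^2\le C\delta$.

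Suppose that $n\delta\le|X-X'|\le n^2\delta$. The inequality $J_u(w_{X,\delta}+w_{X',\delta})\ge0$ reads

$$\iint w_{X,\delta}(x)\cdot w_{X',\delta}(y)\,K(x-y)\,dx\,dy\le D(X,\delta)+D(X',\delta).$$

On the support of the integrand, $K(x-y)=K(X-X')(1+O(1/n))$. Hence

$$v_\delta(X)\cdot v_\delta(X')\le\frac Cn\,q_\delta(X)q_\delta(X')+C_n\delta^{2s-1}\big(D(X,\delta)+D(X',\delta)\big).$$

The space $\mathbb R^m$ is a finite union of cones in each of which $v\cdot v'\ge|v||v'|/2$. So any finite family of vectors satisfies

$$\Big(\sum_j|v_j|\Big)^2\le C\sum_{j,l}(v_j\cdot v_l)_+.$$

Apply this to $v_j=v_\delta(X+jn\delta)$, $0\le j<n$. Divide by $n^2$ and integrate over $X\in B_{1/10}$. By the Cauchy–Schwarz inequality,

$$\delta^{-1}\|v_\delta\|_{L_1(B_{1/16})}^2\le\frac Cn+C_n\Xi(\delta),\qquad\Xi(\delta):=\delta^{2s-2}\int_{B_{1/4}}D(X,\delta)\,dX. \tag{2.8}$$

By (2.5), $\int_0^{1/4}\Xi(\delta)\,d\delta/\delta\le C$.

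The derivative of $u-v_\delta$ is $(u(x+\delta)-u(x-\delta))/2\delta$. So (2.4) gives, for $|z|\le1/32$,

$$\|\Delta_zu\|_{L_1(B_{1/32})}\le2\|v_\delta\|_{L_1(B_{1/16})}+C|z|\delta^{-1/2}. \tag{2.9}$$

The embedding $H^s(-1,1)\subset L_2(-1,1)$ is compact. By Ehrling's lemma and scaling, for each $\eta>0$,

$$\operatorname{osc}(x,t)\le\eta\Big(t^{2s-1}\iint_{B_t(x)^2}|u(y)-u(y')|^2K(y-y')\Big)^{1/2}+\frac{C_\eta}{t^2}\iint_{B_t(x)^2}|u(y)-u(y')|.$$

Integrate in $x$ and use (2.3), (2.8) and (2.9). For $L\ge1$, $\delta\in[Lt,2Lt]$ and $t$ small in terms of $L$ and $n$,

$$t^{-1/2}\int_{B_{1/64}}\operatorname{osc}(x,t)\,dx\le C\eta+C_\eta\Big(L^{-1/2}+L^{1/2}\big(n^{-1}+C_n\Xi(\delta)\big)^{1/2}\Big).$$

Choose $\eta$, $L$, $n$ in this order, and average in $\delta$. For $t\le t_\varepsilon$ the left side is then at most

$$\frac\varepsilon2+C_\varepsilon\Big(\int_{Lt}^{2Lt}\Xi(\delta)\,\frac{d\delta}\delta\Big)^{1/2}.$$

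For $t_\varepsilon<t\le1/2$ it is at most $C_\varepsilon$. As $t$ runs through the numbers $2^{-i}$, the intervals $(Lt,2Lt)$ are disjoint. So the left side of (2.7) is at most $\varepsilon/2+C_\varepsilon k^{-1/2}$, which proves (2.7).

*Step 2. Iteration.* Let $u$ be any local minimizer and $I\subset\Omega$ a compact interval. Take $r_0\le|I|$ with $4r_0<\operatorname{dist}(I,\partial\Omega)$. Put

$$r_n=2^{-n}r_0,\qquad b_n=2^{n/2}\int_I\operatorname{osc}(x,r_n)\,dx.$$

For $x\in I$ and $n\ge2$, consider $y\mapsto u(x+r_ny)-e$, where $e$ is the mean of $u$ on $B_{4r_n}(x)$. Split the tail into dyadic annuli and compare successive means. This bounds the left side of (1.1), for this function, by

$$C\sum_{l=0}^n2^{l-n}\operatorname{osc}(x,r_l)+C'2^{-n}.$$

Here only $C'$ depends on $u$, $I$ and $r_0$. We normalize, apply (2.7), and integrate over $x\in I$. Each point of $I$ lies within $r_n/64$ of a set of $x\in I$ of measure at least $r_n/64$. Hence

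$$\frac1k\sum_{i=1}^kb_{n+i}\le C\varepsilon\sum_{l=0}^n2^{(l-n)/2}b_l+C'2^{-n/2}.$$

Multiply by $2^{n/k}$ and sum over $2\le n\le n_1$. Since $k\ge4$,

$$\frac12\sum_{l=k+2}^{n_1}2^{l/k}b_l\le C\varepsilon\sum_{l=0}^{n_1}2^{l/k}b_l+C',$$

with $C$ independent of $\varepsilon$ and $k$. Fix $\varepsilon$ with $C\varepsilon\le1/4$. Then $\sum_l2^{l/k}b_l<\infty$.

If $I'$ is a compact interval in the interior of $I$ and $n$ is large, then

$$\int_{|z|<r_n}\|\Delta_zu\|_{L_1(I')}\,dz\le Cr_n\int_I\operatorname{osc}(x,r_n)\,dx.$$

Thus $u\in W^{\sigma,1}(I')$ with $\sigma=1/2+1/k$. ∎

For scalar problems, the argument of [4, 2] needs no regularity of $V$.

PROPOSITION 2.4. *If $m=1$, every local minimizer belongs to $W^{\sigma,1}_{\rm loc}(\Omega)$ for all $\sigma<1$.*

PROOF. Let $u$ be normalized. Take $\eta\in C_c^\infty(B_1)$ equal to $1$ on $B_{1/2}$. For small $z$ put $w_z=\tilde u\circ(\mathrm{id}+z\eta)^{-1}-\tilde u$.

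Change variables in (1.2). The Jacobian is $1+z\cdot\nabla\eta$, and $F$ is smooth. The ratio of the transformed kernel to $K$ is smooth in $z$, uniformly in the two points. So the terms of first order cancel, and $J_u(w_z)+J_u(w_{-z})\le C|z|^2$. By minimality, $J_u(w_z)\le C|z|^2$.

Let $w^\pm$ be the positive and negative parts of $w_z$. Then

$$0\le J_u(w^+)+J_u(-w^-)=J_u(w_z)-\iint w^+(x)w^-(y)K(x-y)\,dx\,dy.$$

Let $0\le\zeta\in C_c^\infty(B_{1/4})$. The product of $\int\zeta w^+$ and $\int\zeta w^-$ is therefore $O(|z|^2)$. Their difference is $\int\zeta\,\Delta_{-z}u=O(|z|)$. Hence $\int\zeta\,|\Delta_{-z}u|=O(|z|)$. ∎

**3. The Euler–Lagrange inclusion and its critical order.** We can now state our main result. The constant $c_0$ is that of Lemma 2.1.

THEOREM. (i) *Assume one of the following:*

- (a) $d=1$ *and* $s\le1/4$;
- (b) $s\le c_0/\log(d+1)$;
- (c) $m=1$ *and* $s<1/2$.

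*Let $V:\mathbb R^m\to\mathbb R\cup\{\infty\}$ be lower semicontinuous and let $u$ be a local minimizer. Then $Au(x)$ converges absolutely for a.e. $x\in\Omega$, $Au\in L_{1,\rm loc}(\Omega)$, and*

$$-Au(x)\in\partial^FV(u(x))\subset\partial^\uparrow V(u(x))\quad\text{for a.e. }x\in\Omega.$$

*In particular, with the upper integral,*

$$\mathcal E(u,h)+\int_\Omega^*V^\uparrow(u(x);h(x))\,dx\ge0\quad\text{for all }h\in C_c^\infty(\Omega,\mathbb R^m). \tag{3.1}$$

(ii) *Let $1/4<s<1$, $d\ge1$ and $\Omega=(-1,1)^d$. There are an integer $m$, a potential $V$ which is continuous on a compact subset of $\mathbb R^m$ and infinite elsewhere, and a bounded Hölder continuous local minimizer $u$ for which (3.1) fails. Moreover, the last component of $u$ vanishes identically, while for some $\varepsilon>0$ and all $x\in\Omega$ every element of $\partial^\uparrow V(u(x))$ has last component $-\varepsilon$.*

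The proof rests on three further results. The first converts regularity into the inclusion. As in the $L_p$ theory, we modify $u$ on measurable sets. The familiar device of a randomly shifted dyadic grid supplies sets on which this costs little energy.

PROPOSITION 3.1. *Let $u$ be a local minimizer which belongs to $W^{\sigma,1}_{\rm loc}(\Omega)$, where $2s<\sigma<1$. Then the conclusions of* (i) *hold.*

PROOF. The function $x\mapsto\int|u(x)-u(y)|K(x-y)\,dy$ is locally integrable in $\Omega$. Hence $Au\in L_{1,\rm loc}(\Omega)$, and $\mathcal E(u,w)=\int Au\cdot w$ for bounded $w\in H^s$ with compact support in $\Omega$. So (3.1) will follow from the inclusion. Constants may depend on $m$ in this proof.

Fix a ball $B$ with closure in $\Omega$. Put $U(x)=(x,u(x))$ and $\rho_n=2^{-n}$ for $n\ge0$. Given $\tau\in[0,1]^{d+m}$, divide $\mathbb R^{d+m}$ into half-open cubes of side $\rho_n$ with vertices in $\tau+\rho_n\mathbb Z^{d+m}$. For $x\in B$, let $S_n(x)$ be the set of $y\in B$ such that $U(y)$ and $U(x)$ lie in the same cube. Define

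$$\pi_n(x)=\rho_n\int_{\mathbb R^d\setminus S_n(x)}K(x-y)\,dy+\int_B\min\big(\rho_n,|U(x)-U(y)|\big)K(x-y)\,dy.$$

For uniformly distributed $\tau$ and $y\in B$, the probability that $y\notin S_n(x)$ is at most $C\min(1,|U(x)-U(y)|/\rho_n)$. Since $|U(x)-U(y)|\ge|x-y|$,

$$\sum_n\min\big(\rho_n,|U(x)-U(y)|\big)\le C|U(x)-U(y)|\Big(1+\log_+\frac1{|x-y|}\Big).$$

Now $U\in W^{\sigma,1}(B)$ with $\sigma>2s$, and $\iint_{B\times B^c}K(x-y)<\infty$. So $\sum_n\int_B\pi_n$ has finite expectation. Fix $\tau$ for which it is finite.

The sets $S_n(x)$ form successively finer countable partitions of $B$. They generate the Lebesgue sets up to null sets. Let $\langle g\rangle_n$ denote the mean of $g$ on $S_n(x)$. For a.e. $x$,

$$\langle\pi_n\rangle_n\to0,\qquad\langle V(u)\rangle_n\to V(u(x)),\qquad\langle|Au-Au(x)|\rangle_n\to0.$$

The first limit holds because $\sum_n\langle\pi_n\rangle_n$ is integrable. The others follow from the martingale convergence theorem. Fix such an $x$, and put

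$$\tilde V(e)=V(e)+Au(x)\cdot e,\qquad a_n=\langle\tilde V(u)\rangle_n.$$

Then $a_n\to\tilde V(u(x))$.

Let $V(e)<\infty$ and $|e-u(x)|\le2\sqrt m\,\rho_n$. With $S=S_n(x)$, take $w=1_S(e-u)$. Then $|w|\le C\rho_n$, and

$$\mathcal E(w,w)=\frac12\iint_{S\times S}|u(y)-u(y')|^2K(y-y')+\iint_{S\times S^c}|w(y)|^2K(y-y')\le C\rho_n\int_S\pi_n.$$

So $w$ is admissible. Dividing $J_u(w)\ge0$ by $|S|$, we get

$$a_n\le\inf\{\tilde V(e):|e-u(x)|\le2\sqrt m\,\rho_n\}+\varepsilon_n\rho_n,\qquad\varepsilon_n\to0. \tag{3.2}$$

The values of $u$ on $S_{n-1}(x)$ compete in this infimum. Therefore $a_n\le a_{n-1}+\varepsilon_n\rho_n$, and summation gives $\tilde V(u(x))\le a_n+o(\rho_n)$. With (3.2), this yields

$$\tilde V(u(x))\le\tilde V(e)+o(|e-u(x)|)\quad\text{as }e\to u(x).$$

That is, $-Au(x)\in\partial^FV(u(x))$. ∎

For the counterexample we need a rough curve whose natural parametrization is a minimizer, with a quantitative remainder. Let $d=1$, $\max(1/2,s)<\gamma<1$ and $p=2\gamma$. Call a measurable $a:\mathbb R\to\mathbb R$ *admissible* if $|a(x)|\le1$ for $|x|<1$ and $a(x)=x$ otherwise. For such $a$ put

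$$\theta=\theta(x,t)=a(x+t)-a(x)-t,\qquad b(t,\theta)=\min\big(|\theta|^p,\ \theta^2|t|^{p-2}\big),$$

$$Q=\iint b(t,\theta)K(t)\,dx\,dt.$$

Note that $|\theta|\le4$ and $\int\theta\,dx=0$. We identify $\mathbb C^n$ with $\mathbb R^{2n}$.

LEMMA 3.2. *There are a bounded $\gamma$-Hölder curve $\Gamma:\mathbb R\to\mathbb C^n$, injective on $[-2,2]$, a continuous $Z:\mathbb R\to\mathbb R$, and $c_1>0$ with the following property. If $a$ is admissible and $w=\Gamma(a)-\Gamma\in H^s$, then*

$$\mathcal E(\Gamma,w)+E(w)\ge c_1Q+\int\big(Z(a(x))-Z(x)\big)\,dx.$$

PROOF. Here $C$ and $c$ depend only on $s$ and $\gamma$.

*Step 1. The curve.* Let $0<h\le1$, $0<\lambda_0\le1/4$ and $n\in\mathbb N$ be parameters. Put

$$\lambda_k=\lambda_0e^{kh},\qquad\alpha_k=\sqrt h\,\lambda_k^{-\gamma},\qquad\Gamma(y)=\sum_{k\ge0}\alpha_ke^{i\lambda_ky}\,\mathbf e_{k\bmod n},$$

where $(\mathbf e_j)$ is the standard basis of $\mathbb C^n$. The partial sums are uniformly bounded and uniformly $\gamma$-Hölder.

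Given $0<r=|y-y'|\le4$, choose $k$ with $1\le\lambda_kr\le3$. The $k$-th term of $\Gamma(y)-\Gamma(y')$ has modulus at least $c\alpha_k$. If $nh\ge1$, the other terms in the same coordinate total at most $C\alpha_ke^{-(1-\gamma)nh}$. So, when $nh$ is large,

$$|\Gamma(y)-\Gamma(y')|\ge c\sqrt h\,|y-y'|^\gamma\qquad(|y-y'|\le4).$$

Thus $\Gamma$ is injective on $[-2,2]$. Since $p>2s$, the hypothesis $w\in H^s$ also gives $\iint|\theta|^pK<\infty$. In particular $Q<\infty$.

Let $w_\lambda(x)=e^{i\lambda a(x)}-e^{i\lambda x}$, which belongs to $H^s$. For an even symbol $g$, and with the unitary Fourier transform, define

$$R_g(\lambda,\mu)=\int g\,\hat w_\lambda\overline{\hat w_\mu}\,d\xi+g(\lambda)\int e^{i\lambda x}\overline{w_\mu}\,dx+g(\mu)\int w_\lambda e^{-i\mu x}dx.$$

Put $\omega=\lambda-\mu$ and $H(r)=(e^{i\lambda r}-1)(e^{-i\mu r}-1)$. Plancherel's theorem gives

$$R_1(\lambda,\mu)=\int w_\omega\,dx,\qquad R_{1-\cos t\xi}(\lambda,\mu)=\frac12\int\big[e^{i\omega a(x)}H(t+\theta)-e^{i\omega x}H(t)\big]dx. \tag{3.3}$$

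The symbol of $A$ is $\hat A(\xi)=\int(1-\cos t\xi)K(t)\,dt=c|\xi|^{2s}$. Write $R=R_{\hat A}$. Then

$$\mathcal E(\Gamma,w)+E(w)=\frac12\sum_{k\equiv l\ (\mathrm{mod}\ n)}\alpha_k\alpha_lR(\lambda_k,\lambda_l). \tag{3.4}$$

For partial sums of $\Gamma$ this is an algebraic identity. It passes to the limit by dominated convergence. Indeed, the change in the squared increments vanishes unless $x$ or $x+t$ lies in $(-1,1)$, and it is bounded by a multiple of $|\theta|^p+\min(1,|t|^p)$.

*Step 2. Three auxiliary facts.* Write $\Phi(r)=\min(|r|,r^2)$. Since $1<p<2$, for $L\ge1$ we have

$$\int_0^\infty\lambda^{-p}\,\Phi(\lambda\theta)\Big(1+\frac{\lambda|t|}L\Big)^{-2}\frac{d\lambda}\lambda\le CL^{2-p}\,b(t,\theta). \tag{3.5}$$

The integrand changes by a bounded factor on each interval $[\lambda_k,\lambda_{k+1}]$. So (3.5) also holds with $h\sum_k$ in place of $\int d\lambda/\lambda$.

Next, $|w_\lambda(x+t)-e^{i\lambda t}w_\lambda(x)|=|e^{i\lambda\theta}-1|$. Hence

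$$N_\lambda^2:=\int_{|t|<1/\lambda}\int|e^{i\lambda\theta}-1|^2dx\,K(t)\,dt\ \ge\ c\int d_\lambda^2\,|\hat w_\lambda|^2d\xi, \tag{3.6}$$

where $d_\lambda(\xi)=\min(\lambda^{s-1}|\xi-\lambda|,\ |\xi-\lambda|^s)$. By (3.5) with $L=1$,

$$\sum_k\alpha_k^2N_{\lambda_k}^2+\int_0^\infty\lambda^{-p}N_\lambda^2\,\frac{d\lambda}\lambda\le CQ. \tag{3.7}$$

Finally, fix an even smooth $\chi_0$ with $1_{[-1/2,1/2]}\le\chi_0\le1_{[-1,1]}$. For $\nu>0$ and $0\le\mu\le\nu$, put $g_{\mu,\nu}(\xi)=(\hat A(\xi)-\hat A(\mu))\chi_0(\xi/\nu)$. Then

$$\hat A(\xi)=g_{\mu,\nu}(\xi)+\hat A(\mu)+\int(1-\cos t\xi)\,Y(\nu t)K(t)\,dt, \tag{3.8}$$

where $Y$ depends on $\mu/\nu$ and satisfies $|Y(r)|+|rY'(r)|\le C(1+|r|)^{-3}$.

To see this, scale to $\nu=1$ and write $g_{\mu,1}(\xi)=\int\check g(t)\cos t\xi\,dt$. The function $\check g$ is smooth, with bounded derivatives. Away from $0$, the function $K+\check g$ is, up to a constant factor, the inverse Fourier transform of the smooth symbol $(\hat A-\hat A(\mu))(1-\chi_0)$. It therefore decays rapidly with its derivative, uniformly in $\mu\le1$. Since $g_{\mu,1}(0)=-\hat A(\mu)$, (3.8) holds with $Y=1+\check g/K$.

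*Step 3. The diagonal terms.* Let

$$\varrho_\lambda=\cos\lambda t-\cos\lambda(t+\theta)-\lambda\theta\sin\lambda t=\operatorname{Re}\big[e^{i\lambda t}(1+i\lambda\theta-e^{i\lambda\theta})\big].$$

Then $|\varrho_\lambda|\le C\Phi(\lambda\theta)$ and $|\lambda\partial_\lambda\varrho_\lambda|\le C(1+\lambda|t|)\Phi(\lambda\theta)$. By (3.3) and $\int\theta\,dx=0$, we have $R(\lambda,\lambda)=\iint\varrho_\lambda K$. Fubini's theorem gives

$$\int_0^\infty\lambda^{-p}R(\lambda,\lambda)\frac{d\lambda}\lambda=c\iint\big(|t+\theta|^p-|t|^p-p|t|^{p-2}t\theta\big)K(t)\,dx\,dt\ge8c_1Q,$$

where $c_1>0$ depends only on $p$.

We have $\iint\theta^2K\le CQ$. Indeed, $\theta^2\le Cb(t,\theta)$ for $|t|\le3$, and $\int\theta^2dx$ is constant for $|t|>2$. So the range $\lambda<\lambda_0$ contributes at most $C\lambda_0^{2-p}Q$ to the integral above.

Let $L\ge2$. Apply (3.8) with $\mu=0$ and $\nu=\lambda/L$. This gives $R(\lambda,\lambda)=T_1(\lambda)+T_2(\lambda)$, where

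$$T_1=\int g_{0,\nu}|\hat w_\lambda|^2d\xi,\qquad T_2=\iint\varrho_\lambda\,Y(\lambda t/L)K(t)\,dx\,dt.$$

By (3.6), $0\le T_1\le CL^{-2s}N_\lambda^2$. By (3.5),

$$\int_0^\infty\lambda^{-p}\big(|T_2|+|\lambda T_2'|\big)\frac{d\lambda}\lambda\le C_LQ.$$

Hence the Riemann sum $\sum_k\alpha_k^2T_2(\lambda_k)$ differs from $\int_{\lambda_0}^\infty\lambda^{-p}T_2\,d\lambda/\lambda$ by at most $C_LhQ$. Using (3.7), we obtain

$$\sum_k\alpha_k^2R(\lambda_k,\lambda_k)\ge\big(8c_1-C\lambda_0^{2-p}-CL^{-2s}-C_Lh\big)Q.$$

Fix $\lambda_0$, then $L$, then $h$, so that the right side is at least $4c_1Q$. These choices do not involve $n$ or $a$.

*Step 4. The other terms.* Let $q=\lambda/\mu\ge16$. Apply (3.8) with this $\mu$ and with $\nu=\lambda q^{-1/4}$, so that $\mu\le\nu\le\lambda/2$.

The symbol $g=g_{\mu,\nu}$ vanishes at both $\lambda$ and $\mu$. On its support $d_\lambda\ge c\lambda^s$. Treating $|\xi-\mu|\le\mu/2$ and $|\xi-\mu|>\mu/2$ separately, we also find $|g|\le C\nu^sd_\mu$. So (3.6) gives

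$$|R_g(\lambda,\mu)|\le Cq^{-s/4}N_\lambda N_\mu. \tag{3.9}$$

In (3.3) write

$$H(t+\theta)=H(t)+H'(t)\frac{e^{i\omega\theta}-1}{i\omega}+\mathcal R.$$

Since $H(r)=1+e^{i\omega r}-e^{i\lambda r}-e^{-i\mu r}$, a computation gives

$$\mathcal R=-e^{-i\mu t}\mathcal R_0-e^{i\lambda t+i\omega\theta}\,\overline{\mathcal R_0},\qquad\mathcal R_0=e^{-i\mu\theta}-1+\frac\mu\omega(e^{i\omega\theta}-1).$$

The function $\mathcal R_0$ and its derivative vanish at $\theta=0$. Its first two derivatives are bounded by $2\mu$ and $\lambda\mu$. Thus

$$|\mathcal R|\le Cq^{-1}\Phi(\lambda\theta). \tag{3.10}$$

Because $a(x)+\theta=a(x+t)-t$, we have the exact identity

$$\int e^{i\omega a(x)}(e^{i\omega\theta}-1)\,dx=(e^{-i\omega t}-1)\int w_\omega\,dx.$$

It follows that

$$R(\lambda,\mu)=z(\lambda,\mu)\int w_\omega\,dx+R_g(\lambda,\mu)+\frac12\iint e^{i\omega a(x)}\,\mathcal R\;Y(\nu t)K(t)\,dx\,dt, \tag{3.11}$$

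where

$$z(\lambda,\mu)=\hat A(\mu)+\frac12\int\Big[H(t)+H'(t)\frac{e^{-i\omega t}-1}{i\omega}\Big]Y(\nu t)K(t)\,dt.$$

This coefficient does not depend on $a$. The bracket has modulus at most $C\min(1,\lambda|t|)\min(1,\mu|t|)$. So $|z(\lambda,\mu)|\le C(\lambda\mu)^s$ by the Cauchy–Schwarz inequality. Since $\gamma>s$, the series

$$Z(y)=\operatorname{Re}\sum_{k>l,\ k\equiv l\ (\mathrm{mod}\ n)}\alpha_k\alpha_l\,z(\lambda_k,\lambda_l)\,e^{i(\lambda_k-\lambda_l)y}$$

converges uniformly. The first terms of (3.11), with their conjugates, contribute exactly $\int(Z(a(x))-Z(x))\,dx$ to (3.4).

It remains to sum the other two terms. Fix $j\ge1$ and consider the pairs $k=l+jn$. For these, $q=e^{jnh}$ and $\alpha_k\alpha_l=hq^\gamma\lambda_k^{-p}$. By (3.9) and (3.7), the second terms total at most $Cq^{-s/4}Q$. By (3.10), and (3.5) with $q^{1/4}$ in place of $L$, the third terms total at most

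$$Cq^{\gamma-1}q^{(2-p)/4}Q=Cq^{-(1-\gamma)/2}Q.$$

For large $n$, the sum of these bounds over $j\ge1$ is at most $c_1Q$. The diagonal contributes at least $2c_1Q$ to (3.4), and the lemma follows. ∎

PROPOSITION 3.3. *Assertion* (ii) *holds for $d=1$.*

PROOF. Since $s>1/4$, we can choose $\gamma$ with

$$\max(1/2,s)<\gamma<\min(1,2s).$$

Let $\Gamma$, $Z$, $c_1$ be given by Lemma 3.2. For $j\ge0$ define $\ell_j$ by $\ell_j^{\,p-2s}=2^{-j}$. Since $\gamma>p-2s$, we have $2^j\ell_j^\gamma\le1$ and $2^j\ell_j^\gamma\to0$.

Take $\eta\in C_c^\infty(1/8,4)$ equal to $1$ on $[1/4,2]$, and put

$$W(y,z)=\sum_{j\ge0}\eta(2^jz)\,\ell_j^\gamma\,e^{iy/\ell_j}\,\mathbf e_{j\bmod5}\in\mathbb C^5.$$

In each coordinate at most one term is nonzero. The map $W$ is continuous, is $C^1$ in $z$, and vanishes for $z\le0$. Moreover,

$$\sup_y|\partial_zW(y,z)|\to0\quad\text{as }z\to0. \tag{3.12}$$

The map $\Psi(y,z)=(\Gamma(y),W(y,z),z)$ is a homeomorphism of $[-1,1]^2$ onto a compact subset of $\mathbb R^m$, where $m=2n+11$. Define

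$$V(\Psi(y,z))=-Z(y)-\varepsilon z$$

on this set, and $V=\infty$ elsewhere. Let $u=(\Gamma,0,0)$ on $\mathbb R$.

*Minimality.* Every competitor has the form $u+w=\Psi(a(x),z(x))$, with $a$ admissible and $z=0$ outside $(-1,1)$. Put $\tilde W(x)=W(a(x),z(x))$. By Lemma 3.2,

$$J_u(w)\ge\iint\Big(c_1b(t,\theta)+\tfrac14|\Delta_t\tilde W|^2+\tfrac14|\Delta_tz|^2\Big)K(t)\,dt\,dx-\varepsilon\int z\,dx.$$

Suppose that $2^{-j-1}<z(x)\le2^{-j}$ and $\ell_j\le t\le2\ell_j$. There are three cases.

- If $|\theta|\ge\ell_j/2$, then $b(t,\theta)\ge c\ell_j^p$.
- If $|\Delta_tz|\ge2^{-j-2}$, then $|\Delta_tz|^2\ge c\ell_j^p$.
- Otherwise $\eta(2^jz)=1$ at both $x$ and $x+t$, and $\Delta_ta/\ell_j\in[1/2,5/2]$. Then $|\Delta_t\tilde W|^2\ge c\ell_j^p$.

So the integral in $t$ is at least $c\ell_j^{\,p-2s}\ge cz(x)$. Fix $0<\varepsilon\le c$. Then $J_u(w)\ge0$, and $u$ is a local minimizer.

*Failure of the inclusion.* Let $\mathbf v$ be the last basis vector of $\mathbb R^m$ and let $x\in\Omega$. If $\Psi(y_k,z_k)\to u(x)$ and $t_k\downarrow0$, then $z_k\to0$. By (3.12),

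$$\Psi(y_k,z_k\pm t_k)=\Psi(y_k,z_k)+t_k(\pm\mathbf v+o(1)).$$

Along this displacement $V$ changes by $\mp\varepsilon t_k$. Hence $V^\uparrow(u(x);\pm\mathbf v)\le\mp\varepsilon$. So every Clarke subgradient at $u(x)$ has last component $-\varepsilon$.

Finally, take $h=\zeta\mathbf v$ with $0\le\zeta\in C_c^\infty(\Omega)$ and $\zeta\ne0$. Then $\mathcal E(u,h)=0$, and the left side of (3.1) is at most $-\varepsilon\int\zeta<0$. ∎

PROOF OF THE THEOREM. For (i), Proposition 3.1 reduces the problem to showing that $u\in W^{\sigma,1}_{\rm loc}(\Omega)$ for some $\sigma\in(2s,1)$. In case (a) this is Proposition 2.3, since $2s\le1/2$. In case (b), Lemma 2.1 and (2.4) with $\beta=5s$ give it for every $\sigma<5s/2$. In case (c) it is Proposition 2.4.

For (ii) with $d\ge2$, let $u_1$ and $V_1$ be given by Proposition 3.3. Put

$$u(x)=u_1(x_1),\qquad V=c_dV_1,\qquad c_d=\frac12\int_{S^{d-1}}|\omega_1|^{2s}d\omega.$$

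In polar coordinates, $\mathcal E(u,w)+E(w)$ is one half of the integral, over $\omega\in S^{d-1}$ and $y\in\omega^\perp$, of the corresponding one dimensional quantity on the line $r\mapsto y+r\omega$. For almost every line, the restriction of $w$ is an admissible variation of $u_1$ in the variable $x_1$. By scaling and the minimality of $u_1$, the one dimensional quantity is at least

$$-|\omega_1|^{2s}\int\big(V_1(u+w)-V_1(u)\big)(y+r\omega)\,dr.$$

Integration over the lines gives $J_u(w)\ge0$. The last part of the proof of Proposition 3.3 now applies with $c_d\varepsilon$ in place of $\varepsilon$. ∎
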